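# Acting Before Imputing: A Cube-Root Threshold for Linear Bandits with Partially Observed Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with partially observed actions, the actions lie in an unknown $m$-dimensional subspace of $\mathbb R^d$, and each coordinate is shown with probability $p$. The existing algorithm waits until it can impute the hidden coordinates. We ask how well a learner can act while imputation is still impossible, and find that the answer depends on the ambient dimension, which helps. For a $\mu$-incoherent subspace, a fixed number of arms and mild conditions on the parameters, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{mT}+\Big(\frac{\mu^2m}{dp^3}\Big)^{1/4}\sqrt{\min\{T,m/p\}}\Big).$$
Up to logarithms, masking is therefore free at every horizon exactly when $p\gtrsim(\mu^2/(md))^{1/3}$. This includes horizons at which the parameter and the actions cannot be estimated. Our polynomial-time algorithm learns from a Gram matrix whose diagonal is discarded. For actions with small coordinates, it also attains the optimal cost of masking when each action reveals fewer coordinates than the rank. The lower bound hides a weak rewarding direction among strong irrelevant ones.

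## 1 Introduction

In a linear bandit, a learner chooses one of $K$ vectors in each of $T$ rounds and receives a noisy linear function of its choice. Dasarathy, Gattani and Jain [1] introduced a version in which the vectors lie in an unknown $m$-dimensional subspace and every coordinate is independently hidden with probability $1-p$. Their algorithm, TOFU-POV, estimates the subspace, imputes the actions and runs OFUL [2]. For i.i.d. actions with conditioning parameter $\kappa$, its regret is
$$\widetilde O\Big(m\sqrt T+\frac{\kappa m\sqrt T}{p^2\sqrt K}+\frac{\kappa^2m}{p^4K}\Big).\tag{1}$$
The last term pays the worst-case price for every round before imputation works.

Imputation does require a wait. Until about $1/p$ actions have been offered, most coordinates have never been seen. Acting may be possible sooner, because two masked actions share about $p^2d$ visible coordinates. If $d$ is large, the learner can compare actions that it cannot reconstruct. This suggests a question on which (1), being free of $d$ up to logarithms, is silent: *how well can one act before one can impute?*

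Our **main contributions** are as follows. We write $\rho=\mu^2m/d$.

- **Regret without imputation.** For actions with squared coordinates at most $a$, fixed $K$ and $T\ge1/p$, we obtain regret $\widetilde O(\sqrt{mT}+T^{3/4}(a/p^2)^{1/4}+T\sqrt{a/p})$. No relation between $pd$ and $m$ is needed (Theorem 1).
- **A gain from the ambient dimension.** Under the sampling condition of [1], for any $K$ and $T\ge 1/p$, we obtain $\widetilde O(m\sqrt T+\mu^{1/2}m^{3/4}d^{-1/4}p^{-5/4})$. The actions may be chosen adaptively, and no condition number appears (Theorem 2).
- **Matching lower bound.** The powers of $\mu$, $m$, $d$ and $p$ in this additive term are optimal when $m\gtrsim\log d$, even for i.i.d. actions and noiseless rewards (Theorem 3).
- **A threshold.** For fixed $K$, the fully observed rate is attainable at all horizons above $p\asymp(\mu^2/(md))^{1/3}$ and unattainable below it, up to logarithms (Corollary 1).

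## 2 Related Work

**Bandits with Missing Features.** The closest work is [1], which leaves the sharp dependence on $p$ open. Its lower bound uses $d=4$ and $m=3$, outside the sampling condition of its upper bound. With unit norms and noise level $R$, the missingness term in that lower bound is at most a constant times $\min\{T,R^2\}\le\min\{T,R\sqrt T\}$. It therefore does not separate the masked problem from the fully observed one in order of magnitude, as Theorem 3 does. Other work treats Gaussian features against a Bayesian oracle [5] or sparse parameters [6]. We do not optimize the fully observed part of the regret for growing $K$; see [4] for that problem.

**Prediction without Completion.** Hazan, Livni and Mansour [7] observed that completion is unnecessary for prediction. They gave a kernel method for low-rank data under worst-case masks, with quasi-polynomial sample complexity.

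**One-sided Estimation.** Deleting or rescaling the diagonal of a Gram matrix can recover one singular subspace of an unbalanced matrix that cannot be completed [8–11]. We borrow this idea. Those results concern a fixed matrix. We need a gap-free statement for adaptively chosen columns.

**Algorithmic Ingredients.** We use the online PCA rule of Karnin and Liberty [15] and inverse-gap weighting [17, 18] in its log-barrier form [19]. Section 4.4 draws on geometric refinement with removal of heavy columns [12], row-wise recursive least squares [13], and online leverage scores [14].

## 3 Problem Setup

**Observation model.** In round $t$ the environment offers $K\ge2$ actions of norm at most one. They lie in a fixed unknown subspace of dimension at most $m$, with orthogonal projector $P$. The learner sees a fresh Bernoulli$(p)$ mask for each action and the coordinates that it selects. Playing $X_t$ yields $r_t=\langle\theta^\star,X_t\rangle+\eta_t$, where $\|\theta^\star\|\le1$ and $\eta_t$ is conditionally 1-sub-Gaussian. As in [1], the regret $R_T$ is measured against an oracle that knows $\theta^\star$ and sees complete actions.

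We work under either of two assumptions. Their parameters are known to the learner, as are $p$ and $T$.

**Assumption 1 (Flat actions).** The actions are fixed in advance, and each has $\|x\|_\infty^2\le a$.

**Assumption 2 (Incoherent subspace).** We have $\max_jP_{jj}\le\rho=\mu^2m/d$ and $p\ge C_0\rho\log(KT)$ for a large universal $C_0$. The actions of a round may depend on everything in earlier rounds.

Assumption 2 is the incoherence and sampling condition of [1], without its distributional assumptions.

**Notation.** Put $N=KT$ and $\ell=10\log(2dN)$. A tilde hides powers of $\ell$, and $c,C$ denote universal constants. "With high probability" means with probability $1-O(1/N)$. The offered actions, in order, are the columns $x_1,\dots,x_N$ of $X$. We write $G=X^\top X$ and $\nu_n=\langle\theta^\star,x_n\rangle$. Unmarked matrix norms are operator norms, and $\operatorname{off}$ sets the diagonal to zero.

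**When estimation is impossible.** Take any fixed action sequence. Multiply coordinate $j$ of $\theta^\star$ and of every action by a common random sign, independently over $j$. This preserves the rewards and both assumptions. With probability at least $1-Np$, coordinate $j$ is never seen, and its sign is then independent of the data. Hence every estimator has
$$\mathbb E\|\hat\theta-\theta^\star\|^2\ge(1-Np)\|\theta^\star\|^2,\tag{2}$$
and the same holds for each action. When $N\ll1/p$, no estimate is much better than zero.

## 4 Our Algorithm: GRAM-POV

The algorithm calls an action *resolved* if it has reconstructed it almost exactly, and *unresolved* otherwise. It represents unresolved actions through their inner products with one another. Let $N_u$ be a bound on their number. We take $N_u=N$ under Assumption 1 and the value in Lemma 5 under Assumption 2.

> **Algorithm 1 (GRAM-POV).** In each round:
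> 1. Under Assumption 1, every action is unresolved and has guess $\bar x=0$. Under Assumption 2, pass each action through the ladder of Section 4.4. This gives a guess $\bar x$ and, if the action is resolved, a reconstruction $f$.
> 2. Give each unresolved action a feature $z$ (Sections 4.1–4.2). Score it by ridge regression, with parameter $2\Lambda$, on the unresolved arms played so far. It is a candidate with rate $\gamma=\sqrt{N_u/(\Lambda+m\ell^2)}$.
> 3. Keep a separate ridge estimate $\hat\theta$, with parameter 1 and design matrix $V$, on the resolved arms played so far.
>    - If $K\le m$, each resolved arm is a candidate, with score $\langle\hat\theta,f\rangle$ and rate $\sqrt{N/(m\ell)}$.
>    - If $K>m$, use the score $\langle\hat\theta,f\rangle+\beta\|f\|_{V^{-1}}+1/N$, where $\beta=2+\sqrt{3m\ell}$. Only the highest-scoring resolved arm is a candidate, with rate $T$.
> 4. Play a candidate drawn from the distribution (7).

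The running time is polynomial, treating eigendecompositions and convex quadratic minimization as exact operations.

### 4.1 Estimating Inner Products from Partial Observations

Given a guess $\bar x_n$ and a Bernoulli$(q)$ mask $s_n$, define the residual and the proxy
$$\delta_n=x_n-\bar x_n,\qquad y_n=\bar x_n+s_n\odot\delta_n/q.$$
The proxy is observable and unbiased. Its squared norm can be of order $1/q$, so we discard squared norms and set
$$\widehat G=\operatorname{off}(Y^\top Y)+2\Lambda I.\tag{3}$$

**Lemma 1 (Gram comparison).** Suppose each $s_n$ is independent of $x_n$, $\bar x_n$ and the past. Suppose that with high probability, for all $n$ and $j$,
$$\|\delta_n\|\le3,\qquad\delta_{nj}^2\le q^2v,\qquad\sum_{k\le N}\delta_{kj}^2\le qv.\tag{4}$$
Assume either that the actions are deterministic and satisfy (4) with all guesses zero, or that $\max_jP_{jj}\le qv$. Put $\Lambda=C\ell^3(1+v+\sqrt{v/q})$. Then with high probability
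$$\tfrac12G+\Lambda I\preceq\widehat G\preceq\tfrac32G+3\Lambda I.\tag{5}$$

**Proof sketch.** The off-diagonal noise is a matrix martingale of size about $v+\sqrt{v/q}$, which can be far below the diagonal's $1/q$. See Appendix A.

Principal submatrices inherit (5), so it also holds for the unresolved actions seen up to any time. The algorithm uses that submatrix.

### 4.2 From Inner Products to Features

An incremental Cholesky factorization gives vectors $\phi_n\in\mathbb R^N$ with Gram matrix $\widehat G$. (If positive definiteness fails, we output zeros from then on.) These vectors span too many dimensions, so we compress them by the rule of [15].

Maintain a projector $Q$, initially zero. On receiving $\phi_n$, output $z_n=Q\phi_n$. Then, while $(I-Q)[\phi_1,\dots,\phi_n]$ has squared norm above $18\Lambda$, add its top left singular vector to the range of $Q$.

**Lemma 2 (Features).** Suppose (5) holds and $\lambda_{m+1}(G)\le\Lambda$. Then $\|z_n\|^2\le2\Lambda$, the $z_n$ span at most $m\ell$ dimensions, and some $w$ with $\|w\|^2\le2$ satisfies
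$$\sum_n(\nu_n-\langle w,z_n\rangle)^2\le40\Lambda.$$

**Proof sketch.** The lower bound in (5) makes the means exactly linear in $\phi_n$. The upper bound limits the number of directions added. See Appendix B.

### 4.3 Scoring and Choosing Arms

The next two lemmas are versions of standard facts, proved in Appendix B.

**Lemma 3 (Online ridge regression).** Let $r_t=\nu_t+\eta_t$, with $z_t$ and $\nu_t$ determined before $\eta_t$ and $\|z_t\|^2\le\lambda$. Suppose that almost surely
$$\min_w\Big\{\lambda\|w\|^2+\sum_t(\nu_t-\langle w,z_t\rangle)^2\Big\}\le B,\qquad\log\det\Big(I+\frac1\lambda\sum_tz_tz_t^\top\Big)\le\Gamma.\tag{6}$$
Then the ridge predictions $\hat\nu_t$ from earlier rounds satisfy $\mathbb E\sum_t(\hat\nu_t-\nu_t)^2\le4B+4\Gamma$.

Given scores $\hat\nu_i$ and rates $\gamma_i>0$, let
$$\pi_i=\frac1{\gamma_i(\lambda_0-\hat\nu_i)},\tag{7}$$
where $\lambda_0>\max_i\hat\nu_i$ makes the probabilities sum to one.

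**Lemma 4 (One-round regret).** For any real numbers $\nu_i$,
$$\max_i\nu_i-\sum_i\pi_i\nu_i\le\sum_i\Big(\frac2{\gamma_i}+\frac{\gamma_i\pi_i}2(\hat\nu_i-\nu_i)^2\Big).$$

### 4.4 Supplying the Guesses: A Ladder of Precisions

Under Assumption 2, we want guesses that keep $v$ near $\rho/p^2$ at every horizon. We also want few unresolved actions. A single construction provides both.

Let $J=\lceil\log_2N\rceil+5$. The ladder has $L=2J+1$ levels, indexed by $\epsilon=2^J,2^{J-1},\dots,2^{-J}$. From each observed mask we simulate independent submasks: one of rate $p/(3L)$ per level, a *test* mask of rate $p/3$, and a *Gram* mask of rate $p/3$ for use in (3). The rates sum to $p$, so this is possible. One thins the observed mask to the rate of the union and samples the memberships of each retained coordinate conditionally on there being at least one.

Level $\epsilon$ has parameters
$$q=\frac p{3L},\qquad\tau=\frac q{600\ell^2},\qquad\sigma^2=\frac{2\epsilon^2}\tau,\qquad b=\frac{16\ell\epsilon^2}q.$$
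It keeps $d\times d$ matrices $A$, $W$ and $Z$, initially $\sigma^2I$, $0$ and $0$. Every action enters the top level with input $f=0$.

> **Algorithm 2 (Level $\epsilon$, on action $x$ with input $f$ and level mask $s$).**
> 1. Put $\hat x=Wf$. Writing $\delta=x-\hat x$, compute $g=s\odot\delta/q$ and $y=\hat x+g$.
> 2. Put $\omega=\min\{1,\tau/(f^\top A^{-1}f)\}$. Update $A\leftarrow A+\omega ff^\top$ and then $W\leftarrow W+\omega gf^\top A^{-1}$.
> 3. If $\omega<1$ or $\frac3p\|s_{\rm test}\odot\delta\|^2>\epsilon^2/32$, declare $x$ unresolved and stop.
> 4. Let $f'$ minimize $(y-u)^\top\exp(Z)(y-u)$ over $\|u\|\le1$, $\|u-\hat x\|\le\epsilon/4$. If this set is empty, declare $x$ unresolved and stop.
> 5. Update $Z\leftarrow Z+[(y-f')(y-f')^\top-3\operatorname{diag}(g_j^2)]/b$, and pass $f'$ to level $\epsilon/2$.

An action that leaves the last level is resolved, and that level's output is its reconstruction. The guess $\bar x$ is the vector $\hat x$ at level 32, or zero if that level is not reached.

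**Lemma 5 (Ladder).** Under Assumption 2, the following hold with high probability.

1. The guesses of all actions satisfy (4) with mask rate $p/3$ and $v=C\ell^3\rho/p^2$.
2. At most $N_u=\min\{N,Cm\ell^5/p\}$ actions are unresolved.
3. Every reconstruction has $\|f\|\le1$ and $\|f-x\|\le1/N$.

**Proof sketch.** Suppose the input errors of a level have operator norm at most $\sigma$. By incoherence, regression predicts each coordinate with total squared error $O(\rho\sigma^2)$. Resampling these residuals creates noise of operator norm about $\sigma\sqrt{\rho/q}\ll\sigma$. Step 4 shortens the individual error vectors while preserving this gain. See Appendix C.

## 5 Regret Analysis

**Theorem 1 (Regret without imputation).** Under Assumption 1, with $\bar N=N+1/p$, GRAM-POV satisfies
$$\mathbb ER_T=\widetilde O\left(\sqrt{N\Big(m+\frac{\sqrt{a\bar N}}p+\frac{a\bar N}p\Big)}\right).$$
For fixed $K$ and $T\ge1/p$, this is $\widetilde O\big(\sqrt{mT}+T^{3/4}(a/p^2)^{1/4}+T\sqrt{a/p}\big)$.

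**Theorem 2 (Regret on an incoherent subspace).** Under Assumption 2, GRAM-POV satisfies
$$\mathbb ER_T=\widetilde O\left(\sqrt{m\min\{m,K\}T}+\sqrt{\min\Big\{KT,\frac mp\Big\}\Big(m+\sqrt{\frac\rho{p^3}}\Big)}\right).$$

**Interpretation.** In Theorem 2, masking acts like $\sqrt{\rho/p^3}$ extra dimensions, and it affects only about $m/p$ actions. If $\rho\le m^2p^3$ and $K$ is fixed, the regret is $\widetilde O(\sqrt{mT})$ at every horizon, including those at which (2) rules out estimation.

For $T\ge1/p$ and any $K$, the bound is at most
$$\widetilde O\Big(m\sqrt T+\frac{\sqrt m}p\Big(\frac\rho p\Big)^{1/4}\Big).$$
The additive term is smaller than the burn-in term of (1) whenever $K\le\kappa^2\sqrt m/p^3$.

Theorem 1 uses the rank only through $\lambda_{m+1}(G)\le\Lambda$, so it also covers approximately low-rank actions.

**Proof sketch.** Lemmas 1–3 bound the total squared prediction error on unresolved arms by $\widetilde O(\Lambda+m)$. Lemma 4 converts this into regret $\widetilde O(\sqrt{N_u(\Lambda+m)})$. Resolved arms contribute the usual fully observed regret. See Appendix D.

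## 6 A Lower Bound: A Weak Direction among Strong Ones

**Theorem 3 (Lower bound).** Let $K\ge2$ and $m\ge C\log(2d)$. The following hold for every policy, even with noiseless rewards.

(a) Suppose $\mu\ge3$, $\rho\le cp$ and $T\ge C\log(2d)/p$. Some instance with i.i.d. actions and $\max_jP_{jj}\le\rho$ has
$$\mathbb ER_T\ge c\,(\rho/p^3)^{1/4}\sqrt{\min\{T,m/p\}}.$$

(b) Suppose $\ell/d\le a\le cp$ and $p\le1/2$. Some instance satisfying Assumption 1 has $\mathbb ER_T\ge cT\sqrt{a/p}$. If also $1/p\le T\le cm/p$, some such instance has $\mathbb ER_T\ge cT^{3/4}(a/(\ell p^2))^{1/4}$.

**Proof sketch.** The reward depends on the sign of a weak component of the action. The other components are strong and irrelevant. Until a coordinate has been seen about $m$ times, they act on it as nondegenerate Gaussian noise, even if the learner is told their coefficients. See Appendix E.

In the range of part (b), and for fixed $K$, the cost of masking in Theorem 1 is thus optimal up to logarithms for $1/p\le T\le cm/p$. If $p\le cma$, it is optimal for all $T\ge1/p$, because the linear term dominates once $T\ge1/a$. This includes $pd\le cm$, where an action reveals too few coordinates to be determined even by a known subspace.

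**Corollary 1 (Minimax regret and the threshold).** Fix $K$, and let $\mu\ge3$, $m\ge C\log(2d)$ and $T\ge\max\{m^2,C\log(2d)/p\}$. The minimax expected regret under Assumption 2 is
$$\widetilde\Theta\Big(\sqrt{mT}+(\rho/p^3)^{1/4}\sqrt{\min\{T,m/p\}}\Big).$$

**Proof.** Combine Theorems 2 and 3(a) with the fully observed lower bound $\Omega(\sqrt{mT})$ for $T\ge m^2$ and $K\ge2$ [3]. To place the latter in our class, embed $\mathbb R^m$ isometrically by spreading each coordinate evenly over $\lfloor d/m\rfloor$ coordinates. This gives $P_{jj}\le2m/d\le\rho$. ∎

The ratio of the second term to the first is largest for $T\le m/p$, where it equals $(\mu^2/(mdp^3))^{1/4}$. This gives the cube-root threshold.

For example, take $\mu$ and $K$ constant, $m$ polylogarithmic and $p=d^{-1/2}$, and ignore logarithms. Imputation needs at least $d^{1/2}$ rounds, and the burn-in in (1) is at least $d^2$. The optimal additive cost of masking is $d^{3/8}$.

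## 7 Discussion

By (2), a larger ambient dimension does not remove the wait for imputation. It does improve comparisons between actions, and these comparisons suffice for low regret.

Three limitations remain. First, our bounds hold in expectation, whereas (1) holds with high probability. Second, Theorem 3 holds for every $K$ because its hard instances have few nonzero arms. For well-conditioned distributions and very large $K$, (1) can be smaller than our bound. Third, the lower bound needs $m\gtrsim\log d$. For smaller rank, some coordinates are seen $m$ times unusually early and may allow exact algebraic identification. We do not know the optimal exponents there.

## References

1. G. Dasarathy, V. Gattani, L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.
2. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
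3. W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
4. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
5. J. Kim, S.-Y. Yun, M. Jeong, J. Nam, J. Shin, R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. arXiv:1703.01347.
6. B. Jang, J. Nepper, M. Chevrette, J. Handelsman, A. Hero. High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165.
7. E. Hazan, R. Livni, Y. Mansour. Classification with low rank and missing data. ICML, 2015.
8. L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.
9. A. Montanari, N. Sun. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.
10. C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices. Ann. Statist., 2021.
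11. H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.
12. J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. FOCS, 2023.
13. Y. Chi, Y. Eldar, R. Calderbank. PETRELS: parallel subspace estimation and tracking by recursive least squares from partial observations. IEEE Trans. Signal Process., 2013.
14. M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
15. Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT, 2015.
16. F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoret. Comput. Sci., 2013.
17. N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
18. D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
19. D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
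20. J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## Appendix A. Gram Comparison: Proof of Lemma 1

We use the matrix Freedman inequality [20] in the following form. Let $D_k$ be $d_1\times d_2$ martingale differences with $\|D_k\|\le h$. Their two *variations* are $\|\sum\mathbb E_{k-1}D_kD_k^\top\|$ and $\|\sum\mathbb E_{k-1}D_k^\top D_k\|$. The probability that both are at most $\varsigma^2$ while $\|\sum D_k\|>2\varsigma\sqrt\ell+2h\ell$ is at most $(d_1+d_2)e^{-\ell}$.

Let $E=Y-X$, with entries $e_{nj}=(s_{nj}/q-1)\delta_{nj}$. Set the residuals to zero from the first index at which (4) would fail. This change is predictable and, with high probability, has no effect.

Reveal the mask entries one at a time. We have $|e_{nj}|\le\sqrt v$, and the conditional variances $v_{nj}\le\delta_{nj}^2/q$ satisfy
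$$\sum_nv_{nj}\le v,\qquad\sum_jv_{nj}\le9/q.$$

**Linear terms.** We can write $X=MB$, where $M$ is deterministic, $\|M\|\le1$, the rows of $M$ have squared norm at most $qv$, and $B^\top B\preceq G+I$. In the first case of the lemma, take $M=X(G+I)^{-1/2}$. In the second, take an orthonormal basis of the subspace.

Apply Freedman's inequality to $M^\top E$, to each row $E_{j,:}$, and to $E$. All increments have norm at most $\sqrt v$. The variations are at most $9v$, $v$ and $v+9/q$, respectively. So with high probability
$$\|M^\top E\|\le C\ell\sqrt v,\qquad\max_j\|E_{j,:}\|\le C\ell\sqrt v,\qquad\|E\|\le C\ell\sqrt{v+1/q}.\tag{8}$$

**Quadratic term.** Let $\mathbf b_n$ be the standard basis of $\mathbb R^N$, and put $u_{nj}=\sum_{k<n}e_{kj}\mathbf b_k$. The strict upper triangle of $E^\top E$ is the martingale
$$H=\sum_{n,j}e_{nj}u_{nj}\mathbf b_n^\top.$$
Replace $u_{nj}$ by zero if its norm exceeds $C\ell\sqrt v$. This is predictable and changes nothing on (8). The increments are then at most $C\ell v$, and one variation is
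$$\max_n\sum_jv_{nj}\|u_{nj}\|^2\le C\ell^2v/q.$$

For the other variation, take a unit vector $z$. Each initial segment of $[N]$ is a disjoint union of at most $\ell$ dyadic intervals, and there are at most $\ell$ dyadic scales. Writing $z_I$ for the restriction of $z$ to $I$, Cauchy–Schwarz gives
$$\sum_{n,j}v_{nj}\langle u_{nj},z\rangle^2\le v\sum_j\max_n\Big(\sum_{k<n}e_{kj}z_k\Big)^2\le v\ell\sum_{I\text{ dyadic}}\|Ez_I\|^2\le v\ell^2\|E\|^2.$$
By (8) and Freedman's inequality, $\|H\|\le C\ell^3(v+\sqrt{v/q})$ with high probability.

**Conclusion.** We have
$$\operatorname{off}(Y^\top Y)-G=X^\top E+E^\top X+H+H^\top-\operatorname{diag}\big(\|x_n\|^2+2\langle x_n,e_n\rangle\big).$$
For unit $z$,
$$2|z^\top X^\top Ez|=2|\langle Bz,M^\top Ez\rangle|\le\tfrac12(z^\top Gz+1)+2\|M^\top E\|^2.$$
Taking $z=\mathbf b_n$ bounds the diagonal term by $2+2\|M^\top E\|^2$. Hence
$$|z^\top(\operatorname{off}(Y^\top Y)-G)z|\le\tfrac12z^\top Gz+3+4\|M^\top E\|^2+2\|H\|\le\tfrac12z^\top Gz+\Lambda,$$
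which is (5). ∎

## Appendix B. Features and Scores: Proofs of Lemmas 2–4

**Proof of Lemma 2.** Let $\Phi$ have columns $\phi_n$. Since $\|\phi_n\|^2=2\Lambda$, the norm bound holds. The vector of means $\nu=X^\top\theta^\star$ satisfies $\nu\nu^\top\preceq G\preceq2\widehat G$. Thus $w=\Phi\widehat G^{-1}\nu$ has $\Phi^\top w=\nu$ and $\|w\|^2\le2$.

Let $u_1,\dots,u_k$ be the added directions, added at times $n_1\le\dots\le n_k$. Let $\Phi_n$ be $\Phi$ with the columns after $n$ set to zero, and let $\mathcal R$ have columns $\phi_n-z_n$. Then $u_i^\top\mathcal R=u_i^\top\Phi_{n_i}$, and $u^\top\mathcal R=u^\top\Phi$ for $u$ orthogonal to all the $u_i$. Because $u_i$ was a singular vector when it was added,
$$u^\top\Phi_n\Phi_{n_i}^\top u_i=0\qquad\text{for }n\ge n_i\text{ and }u\perp u_1,\dots,u_i.\tag{9}$$
So $\mathcal R\mathcal R^\top$ is block diagonal with respect to $u_1,\dots,u_k$ and their orthogonal complement. Each block has norm at most $18\Lambda+2\Lambda$, the threshold plus one new column. Therefore $\|\mathcal R^\top w\|^2\le40\Lambda$.

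It remains to bound $k$. By (9), the normalized vectors $v_i\propto\Phi_{n_i}^\top u_i$ are orthonormal, and the matrix $(u_j^\top\Phi v_i)_{j,i}$ is triangular. Its diagonal entries exceed $\sqrt{18\Lambda}$. Its determinant is at most the product of the top $k$ singular values of $\Phi$. We have $\lambda_1(\widehat G)\le\operatorname{tr}\widehat G\le2N\Lambda$ and $\lambda_{m+1}(\widehat G)\le4.5\Lambda$. So if $k\ge m$,
$$(18\Lambda)^k\le(2N\Lambda)^m(4.5\Lambda)^{k-m}.$$
This gives $4^k\le N^m$, and hence $k\le m\ell$. ∎

**Proof of Lemma 3.** Let $A_t=\lambda I+\sum_{s\le t}z_sz_s^\top$ and $h_t=z_t^\top A_t^{-1}z_t\le1/2$. For any labels $o_t$, the online ridge predictions $\hat o_t$ satisfy the identity [16]
$$\sum_t(1-h_t)(o_t-\hat o_t)^2=\min_w\Big\{\lambda\|w\|^2+\sum_t(o_t-\langle w,z_t\rangle)^2\Big\}.$$
The predictions are linear in the labels, so we treat signal and noise separately. For $o=\nu$, the total squared error is at most $2B$. For $o=\eta$, choose $w=0$ and take expectations to get
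$$\mathbb E\sum_t(1-h_t)\hat\eta_t^2\le\mathbb E\sum_th_t\eta_t^2\le\mathbb E\sum_th_t\le\Gamma.$$
The last step uses $\prod_t(1-h_t)^{-1}=\det(A_T/\lambda)$. Now apply $(x+y)^2\le2x^2+2y^2$. ∎

**Proof of Lemma 4.** Put $\varepsilon_i=\hat\nu_i-\nu_i$, and let $*$ be a best index. The left side equals
$$\sum_i\frac1{\gamma_i}+\sum_i\pi_i\varepsilon_i-\varepsilon_*-\frac1{\gamma_*\pi_*}.$$
Use $\pi_i\varepsilon_i\le1/\gamma_i+\gamma_i\pi_i\varepsilon_i^2/4$ and $-\varepsilon_*\le1/(\gamma_*\pi_*)+\gamma_*\pi_*\varepsilon_*^2/4$. ∎

## Appendix C. The Ladder: Proof of Lemma 5

We take $C_0$ large enough that $q\ge2400\rho$, and we use two elementary facts. For adapted $\chi_k\in[0,h]$, the exponential supermartingale gives, with probability $1-e^{-\ell}$,
$$\sum_k\chi_k\le2\sum_k\mathbb E_{k-1}\chi_k+h\ell.\tag{10}$$
For $S\succeq0$, Fischer's determinant inequality gives
$$\log\det(I+S)\le m\log(1+\operatorname{tr}S)+\operatorname{tr}((I-P)S).\tag{11}$$

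We show by induction over the levels that the inputs of level $\epsilon$ satisfy
$$\|f\|\le1,\qquad\|f-x\|\le\epsilon,\qquad\sum(f-x)(f-x)^\top\preceq\sigma^2I.\tag{12}$$
This holds at the top level, where $f=0$ and $\epsilon\ge N$.

Fix a level. For each action, reveal the test mask first, then the level masks from the top down, then the Gram mask. The values $f$, $\omega$ and $\delta$, and the outcome of line 3, are then determined before this level's mask $s$. We stop the martingales below just before the first violation of (12), or of a bound on $\delta$ proved in an earlier step. These stopping rules are predictable. The failure probabilities sum to $O(1/N)$ over all levels, actions and coordinates.

**Step 1: Coordinate errors.** We claim that, for every $j$,
$$\omega\delta_j^2\le12\rho\epsilon^2\ \text{ for each input},\qquad\sum\omega\delta_j^2\le12P_{jj}\sigma^2.\tag{13}$$
If $P_{jj}=0$, then $x_j$ and row $j$ of $W$ are always zero. Otherwise let $w$ be row $j$ of $W$ and $w^*$ be row $j$ of $P$. Put $V_j=P_{jj}\sigma^2$ and $\Psi=\|w-w^*\|_A^2$, so that initially $\Psi=V_j$. For the current input, define
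$$r=\sqrt\omega\,\delta_j,\qquad u=\sqrt\omega\,\langle w-w^*,f\rangle,\qquad\alpha=r+u=\sqrt\omega\,\langle w^*,x-f\rangle.$$
By (12), $\alpha^2\le\tau V_j/2$ and $\sum\alpha^2\le V_j$.

Put $\zeta=2ru+\tau r^2/q$ and $\xi=(s_j/q-1)\zeta$. Expanding the update in line 2 and using $\omega f^\top A^{-1}f\le\tau$ gives
$$\Psi^+-\Psi\le u^2+\frac{s_j}q\zeta=\alpha^2-(1-\tau/q)r^2+\xi.\tag{14}$$
While $\Psi\le3V_j$, we have $u^2\le3\tau V_j$. Hence $r^2\le6\tau V_j=12P_{jj}\epsilon^2$ and $|\zeta|\le5|r|\sqrt{\tau V_j}$. It follows that
$$|\xi|\le13\tau V_j/q,\qquad\mathbb E\xi^2\le25r^2\tau V_j/q,$$
where expectations are conditional on the past. For $\vartheta=q/(50\tau V_j)$, we get $\mathbb Ee^{\vartheta\xi}\le1+\vartheta^2\mathbb E\xi^2\le e^{\vartheta r^2/2}$.

Apply Ville's inequality up to and including the first update that takes $\Psi$ above $3V_j$. With probability $1-e^{-\ell}$, all partial sums obey
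$$\sum\xi\le\tfrac12\sum r^2+\ell/\vartheta\le\tfrac12\sum r^2+V_j.$$
Summing (14) gives $\Psi+\frac14\sum r^2\le3V_j$. So $\Psi$ never exceeds $3V_j$, and (13) follows.

**Step 2: The test.** Run the current action down the ladder with its own tests switched off. The resulting residual at this level is independent of the action's test mask, and it equals $\delta$ whenever the action actually reaches the level.

If $\|\delta\|_\infty^2\le12\rho\epsilon^2$, the test statistic is a sum of independent terms in $[0,36\rho\epsilon^2/p]$ with mean $\|\delta\|^2$. By Chernoff's bound, except with probability $e^{-cp/\rho}\le N^{-3}$, the test rejects if $\|\delta\|>\epsilon/4$ and accepts if $\|\delta\|\le\epsilon/8$. By (13), this applies to every input with $\omega=1$.

Every action reaching line 4 therefore has $\|\delta\|\le\epsilon/4$. So $x$ is feasible there, and $\|f'-x\|\le\epsilon/2$.

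**Step 3: Operator norm of the output errors.** Sums in this step run over the actions reaching line 4. For these, $g_j^2\le12\rho\epsilon^2/q^2\le\epsilon^2/q$. By (10) and (13), with high probability,
$$\|g\|^2\le2\ell\epsilon^2/q\ \text{ for each action},\qquad\max_j\sum g_j^2\le24\rho\sigma^2/q+\ell\epsilon^2/q.\tag{15}$$
Let $k=y-f'$. Then $\|k\|\le\|g\|+\epsilon/4$, so the first bound gives $\|k\|^2\le b/4$. For the analysis, at the first failure of that bound we replace $k$ by zero and stop after the update.

The matrices $H_1=kk^\top/b$ and $H_2=3\operatorname{diag}(g_j^2)/b$ are positive semidefinite with norm at most $1/4$. Thus
$$\exp(H_1-H_2)\preceq I+H_1-H_2+2H_1^2+2H_2^2\preceq I+\tfrac32H_1-\tfrac12H_2.$$
With $S=\exp(Z)$, the Golden–Thompson inequality yields
$$\operatorname{tr}\exp(Z^+)\le\operatorname{tr}S+\frac3{2b}\Big(k^\top Sk-\sum_jS_{jj}g_j^2\Big).$$
Since $x$ is feasible in line 4,
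$$\mathbb E\,k^\top Sk\le\mathbb E(y-x)^\top S(y-x)=\frac{1-q}q\sum_jS_{jj}\delta_j^2\le\mathbb E\sum_jS_{jj}g_j^2.$$
So $\operatorname{tr}\exp(Z)$ is a nonnegative supermartingale starting at $d$. With probability $1-e^{-\ell}$, we have $Z\preceq2\ell I$ throughout. Together with (15), this gives
$$\Big\|\sum kk^\top\Big\|\le2b\ell+3\max_j\sum g_j^2\le\Big(\frac{18\ell^2\tau}q+\frac{72\rho}q\Big)\sigma^2\le\frac{\sigma^2}{16}.\tag{16}$$

The same argument proves (16) for $k=y-x$, using an auxiliary matrix $Z$ built from these vectors. By the triangle inequality, the matrix with columns $f'-x$ has norm at most $\sigma/2$. This establishes (12) for the next level. At the last level it gives part 3 of the lemma.

**Step 4: Counting unresolved actions.** An action rejected with $\omega=1$ has $\|\delta\|>\epsilon/8$. Summing (13) over $j$ gives $\sum\omega\|\delta\|^2\le12m\sigma^2$, so there are at most $1536m/\tau$ such actions.

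Suppose $n$ inputs have $\omega<1$, and let $S=\sigma^{-2}\sum\omega ff^\top$, summed over these inputs only. Each had $\omega f^\top A^{-1}f=\tau$ on arrival, and omitting the other inputs from $A$ only increases this quantity. The determinant lemma, (11) and (12) give
$$\tfrac34n\tau\le n\log(1+\tau)\le\log\det(I+S)\le m\ell+n\epsilon^2/\sigma^2=m\ell+\tfrac12n\tau.$$
Here we used $\operatorname{tr}S\le N/\sigma^2\le N^3$. Thus $n\le4m\ell/\tau$. Summing over the levels gives $O(Lm\ell/\tau)=O(m\ell^5/p)$, which is part 2.

**Step 5: Levels with $\epsilon\ge32$ reject nothing.** At such a level, $f^\top A^{-1}f\le\sigma^{-2}\le\tau$, so $\omega=1$. Suppose no earlier input was rejected, and let $F$ and $Y'$ hold the earlier vectors $f$ and $y$ as columns. The recursion in line 2 gives
$$W=Y'F^\top(\sigma^2I+FF^\top)^{-1}.$$
By (12) and (16), $\|Y'-F\|\le5\sigma/4$. Hence $\|W\|\le1+\|Y'-F\|/(2\sigma)\le2$, and $\|\delta\|\le3\le\epsilon/8$. The current input is therefore accepted.

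It follows that every action reaches level 32, with $\omega=1$ and $\|\delta\|\le3$ there. At that level, (13) gives $\delta_j^2\le C\rho$ and $\sum\delta_j^2\le C\rho/\tau\le C\ell^3\rho/p$. This is part 1. ∎

## Appendix D. Proofs of Theorems 1 and 2

Consider the first round in which one of the high-probability conclusions fails for the data seen so far. Whether this has happened is determined before that round's arm is drawn. This round and the later ones cost at most $2T\cdot O(1/N)=O(1)$ in expectation. We apply Lemma 3 to the earlier rounds, setting $z_t=0$ and $\nu_t=0$ in rounds that a regression does not use.

**Unresolved arms.** By Lemma 2, condition (6) holds with $\lambda=2\Lambda$, $B=44\Lambda$ and $\Gamma=m\ell^2$. By Lemma 3, the terms of Lemma 4 that belong to unresolved arms have expected total at most
$$\frac{2N_u}\gamma+C\gamma(\Lambda+m\ell^2)\le C\sqrt{N_u(\Lambda+m\ell^2)}.\tag{17}$$

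Under Assumption 1, use the whole mask in (3). Lemma 1 applies with $q=p$ and $v=a\bar N/p$, and (17) proves Theorem 1.

Under Assumption 2, Lemmas 1 and 5 give
$$\Lambda=\widetilde O\big(1+\rho/p^2+\sqrt{\rho/p^3}\big)=\widetilde O\big(1+\sqrt{\rho/p^3}\big),$$
since $\rho\le p$. So (17) is the second term of Theorem 2.

**Resolved arms.** By (11) and Lemma 5, $\log\det V\le m\log(1+T)+T/N^2\le m\ell$.

If $K\le m$, the choice $w=\theta^\star$ gives (6) with $B=2$ and $\Gamma=m\ell$. The resolved arms' terms in Lemma 4 then total $O(\sqrt{Nm\ell})$ in expectation.

If $K>m$, the self-normalized inequality of [2] gives, with probability $1-e^{-\ell}$ and at all times,
$$\Big\|\sum_sf_s\eta_s\Big\|_{V^{-1}}^2\le\log\det V+2\ell\le3m\ell.$$
The reconstruction errors $\langle\theta^\star,x_s-f_s\rangle$ contribute at most $\sqrt T/N\le1$ to $\|\hat\theta-\theta^\star\|_V$. This follows, as in [1], from $F^\top V^{-1}F\preceq I$ for the matrix $F$ of played reconstructions. Regularization contributes at most 1. Hence $\|\hat\theta-\theta^\star\|_V\le\beta$, and the resolved candidate's score is at least the mean of every resolved arm.

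Apply Lemma 4 with that candidate's mean replaced by its score. The largest of the modified means is at least the oracle's mean, and the candidate's own term is $2/T$ per round. Undoing the replacement costs at most $2\beta\|f\|_{V^{-1}}+2/N$ each time the candidate is played. The elliptical potential bound $\sum\|f\|_{V^{-1}}^2\le2m\ell$ and Cauchy–Schwarz bound the total by $O(m\ell\sqrt T)$. This proves Theorem 2. ∎

## Appendix E. Proof of the Lower Bound

**Lemma 6.** Let $D\le d$, $C\log(2D)\le k\le cD$ and $1\le n\le\min\{T,ck/p\}$. For every policy there is a noiseless instance, with i.i.d. actions in a $k$-dimensional subspace satisfying $P_{jj}\le8k/D$, for which
$$\mathbb ER_n\ge cn\min\{1,(np^2D)^{-1/4}\}.$$
The same bound holds for some fixed sequence of rank at most $k$ with $\|x\|_\infty^2\le\ell/D$.

**Proof.** *Construction.* Put $\epsilon=\frac1{10}\min\{1,(np^2D)^{-1/4}\}$, and use only the first $D$ coordinates. Draw a $D\times k$ matrix $H$ of independent standard Gaussians. Each action is zero with probability $1-1/K$, and otherwise equals
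$$x=\frac1{4\sqrt D}H\begin{pmatrix}u\\ \epsilon\xi\end{pmatrix}.$$
Here $u$ is uniform on $\{\pm(k-1)^{-1/2}\}^{k-1}$ and $\xi$ is a uniform sign. Let $\theta^\star$ be the last column of $\frac{\sqrt D}2H(H^\top H)^{-1}$. A nonzero action then has reward $\epsilon\xi/8$.

With probability at least $0.99$, the singular values of $H/\sqrt D$ lie in $[1/2,2]$ and every row of $H$ has squared norm at most $2k$ [21]. On this event, $\|x\|\le1$, $\|\theta^\star\|\le1$ and $P_{jj}\le8k/D$. We first work with the unconditioned Gaussian $H$.

*Testing one sign.* Fix a round $t\le n$. With probability at least $1/e$ it has exactly one nonzero action, and we condition on this event. The learner loses $\epsilon/8$ if it plays that action when $\xi=-1$ or declines it when $\xi=1$.

Reveal to the learner which actions are nonzero, all masks and vectors $u$ through round $t$, and all earlier signs. Past rewards are functions of this information.

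Let $S_j$ be the set of nonzero actions through round $t$ whose coordinate $j$ was observed. Let $U_j$ hold their vectors $u$ as columns. Given the revealed information and the current sign, the observations in different coordinates are independent. After scaling, those in coordinate $j$ are centered Gaussian with covariance
$$\Sigma_j^\pm=U_j^\top U_j+\epsilon^2\xi_{S_j}\xi_{S_j}^\top.$$

The size of $S_j$ is at most one plus a binomial variable of mean at most $np\le ck$. So $|S_j|\le3ck$ except with probability $e^{-c'k}$. For small $c$, a $(k-1)\times|S_j|$ sign matrix of this shape, scaled by $(k-1)^{-1/2}$, has smallest singular value at least $1/2$ except with probability $2e^{-c'k}$ [21, Theorem 5.39]. Since $k\ge C\log(2D)$, with probability at least $0.9$ we have $\Sigma_j^\pm\succeq I/4$ for all $j$. Call this event $\mathcal E$.

The difference $\Delta_j=\Sigma_j^+-\Sigma_j^-$ vanishes unless the current action reveals coordinate $j$. In that case, $\|\Delta_j\|_F^2=8\epsilon^4(|S_j|-1)$. On $\mathcal E$, the symmetrized Kullback–Leibler divergence in such a coordinate is
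$$\tfrac12\operatorname{tr}\big((\Sigma_j^-)^{-1}\Delta_j(\Sigma_j^+)^{-1}\Delta_j\big)\le64\epsilon^4(|S_j|-1).$$
Summing over coordinates and averaging over the revealed information gives
$$\mathbb E[\mathrm{KL}\cdot\mathbf 1_{\mathcal E}]\le64\epsilon^4\cdot pD\cdot np\le0.0064.$$
By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $0.1+\sqrt{0.0032}<0.16$. The learner therefore errs with probability at least $0.42$. Removing the conditioning on the number of nonzero actions, its expected regret in round $t$ is at least $0.15\,\epsilon/8$.

*Choosing an instance.* Each coordinate of a nonzero action is a centered Gaussian of variance at most $1/(8D)$. So with probability at least $0.99$, all actions have $\|x\|_\infty^2\le\ell/D$. A round costs at most $2\epsilon/8$. Discarding the two exceptional events, of total probability at most $0.02$, leaves expected regret at least $0.11\,n\epsilon/8$. Fixing $H$ by averaging gives the first claim, and also fixing the actions gives the second. ∎

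**Proof of Theorem 3.** (a) Take $k=\min\{m,\lfloor pT\rfloor\}$, $D=\lceil8k/\rho\rceil$ and $n=\lfloor ck/p\rfloor$. Since $\mu\ge3$, we have $D\le d$, and the other hypotheses of Lemma 6 follow from those of the theorem. As $np^2D\asymp k^2p/\rho\ge1$, the regret is at least
$$c\,\frac kp\Big(\frac\rho{k^2p}\Big)^{1/4}=c\Big(\frac\rho{p^3}\Big)^{1/4}\sqrt{\frac kp}.$$

(b) Let $D=\lfloor1/p\rfloor$ and $\theta^\star=D^{-1/2}\mathbf 1_{[D]}$. In each round, offer $\pm\sqrt a\,\mathbf 1_{[D]}$ with a uniform sign, together with $K-1$ zero actions. With probability $(1-p)^D\ge1/4$, none of the nonzero coordinates is seen. The expected regret per round is thus at least $\sqrt{aD}/8\ge\sqrt{a/p}/12$. Fixing the signs by averaging proves the first bound.

If $Ta$ exceeds a small constant, the first bound implies the second. Otherwise, apply Lemma 6 with $D=\lceil\ell/a\rceil$, $k=\min\{m,\lfloor cD\rfloor\}$ and $n=T$. We have $T\le ck/p$ because $T\le cm/p$ and $T/D\le Ta$ is small. Also $Tp^2D\ge p/a\ge1$. The lemma gives regret at least $cT(Tp^2\ell/a)^{-1/4}$, as claimed. ∎
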